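# Markov Network Structure Discovery Using a Near-Linear Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We present TPMN, a deterministic polynomial-time algorithm that learns the structure of a Markov network from independence tests between single variables. Under the same assumptions, the GSIMN algorithm of Bromberg, Margaritis, and Honavar performs $\Theta(n^2)$ tests on every domain of $n$ variables. TPMN performs $O(n\log n)$ tests on every connected network of bounded degree. More generally, it performs $O(n\Delta\log n+nc)$ tests on networks with maximum degree $\Delta$ and $c$ components. For $3\le\Delta\le n^{1-\varepsilon}$ this is optimal, even among randomized algorithms. In place of GSIMN's Triangle theorem, TPMN uses the Two-pair theorem, introduced here, which shows that two independences per known edge exclude all further edges except those of one special form. We also compare TPMN with complete inference on each individual network. For every network with $m$ edges we determine, to within $3m$, the least number $t$ of tests whose outcomes imply its structure. TPMN performs at most $t+O(m\log n)$ tests if the network is connected and triangle-free, and $O(n\sqrt t+m\log n)$ tests in general. The term $n\sqrt t$ cannot be improved.

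## 1. Introduction

A Markov network describes the conditional independences of a distribution by an undirected graph. Independence-based algorithms recover this graph by testing whether two variables are independent given a set of others. Each test requires a pass over the data, so it is natural to ask how few tests suffice.

Bromberg, Margaritis, and Honavar (2009) showed that tests can be saved by inferring their outcomes from earlier ones. Their GSIMN algorithm does so using two rules, called the Triangle theorem. They proved GSIMN correct, observed in experiments that it infers nearly every inferable test that it needs, and asked how the topology of the network affects the number of tests required. GSIMN begins by testing every pair of variables, however, so its number of tests is always quadratic.

In this paper we show that inference saves an almost linear factor when the tests are chosen suitably. We present **TPMN** (Two-Pair Markov Network learning algorithm), which needs no prior information about the network. Our main result (Theorem 2) is that it learns any network with $n$ variables and $m$ edges using at most

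$$6m\lceil\log_2 n\rceil+\mu$$

tests. Here $\mu$ is a weighted count of certain separations of the network, which we call *splits*. Their unweighted count $\sigma$ is a lower bound on the number of tests that any correct algorithm performs on that same network. The consequences are summarized below.

| Networks | Cost of TPMN | Lower bound |
|---|---|---|
| Degree at most $\Delta$, at most $c$ components ($3\le\Delta\le n^{1-\varepsilon}$) | $O(n\Delta\log n+nc)$ tests | matching, in the worst case |
| Connected and triangle-free | $\sigma+O(m\log n)$ tests | $\sigma$, on each network |
| $m\le 2n$ and $\sigma\le s$ ($3n\le s\le n^2$) | $O(n\sqrt s)$ tests | matching, in the worst case |
| Fixed degree bound $\Delta\ge4$ | $O(n^2\log n)$ weighted tests | $\Omega(n^2)$, in the worst case |

Section 2 reviews earlier work and Section 3 gives our definitions. Section 4 presents the Two-pair theorem and the algorithm. Section 5 evaluates its cost against lower bounds, and Section 6 concludes. The longer proofs are in Appendices A, B, and C.

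## 2. Related Work

Two variables are adjacent exactly when they are dependent given all the others (Pearl & Paz, 1985), so $\binom n2$ tests always suffice. The GSMN\* and GSIMN algorithms (Bromberg et al., 2009) adapt the Grow-Shrink method (Margaritis & Thrun, 2000) in order to use smaller conditioning sets. Gandhi, Bromberg, and Margaritis (2008) obtain further experimental savings by ordering the tests dynamically.

Later theory has concentrated on the size of the conditioning sets. Korhonen, Fomin, and Parviainen (2024) show that the necessary size equals the maximum pairwise connectivity $\kappa$, and that $n^{\kappa+2}$ tests of at most that size suffice. They also show that restricting the size can force $n^{\Omega(\kappa)}$ tests. Harviainen, Parviainen, and Sharma (2026) study oracles that make errors, taking $O(n^2)$ tests as the baseline for an exact oracle. To our knowledge, no subquadratic bound was known for general connected networks of bounded degree.

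Subquadratic bounds are known for trees, using tests with one conditioning variable. Jagadish and Sen (2013) give a deterministic $O(\Delta n^{3/2}\log n)$ bound, a randomized $O(\Delta^2n\log^2n)$ bound, and an $\Omega(\Delta n)$ lower bound. Afshar and Goodrich (2022) improve the deterministic bound for fixed $\Delta$.

Other results use different oracles. Lugosi, Truszkowski, Velona, and Zwiernik (2021) learn Gaussian models of bounded degree and treewidth from a near-linear number of exact covariances. Harviainen and Parviainen (2025) use an oracle that lists all components of an induced subgraph, one call of which can take quadratically many tests to simulate. If one may ask whether an arbitrary set contains an edge (Angluin & Chen, 2008), or a neighbor of a given vertex (Liu & Mukherjee, 2022), then binary search finds each edge with $O(\log n)$ queries. A test between single variables cannot answer such questions in general. As we show, even a star requires $\binom{n-1}2$ tests.

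Besides binary search and the inference approach of GSIMN, we borrow two ideas. Two-pairs were introduced in the study of weakly triangulated graphs by Hayward, Hoàng, and Maffray (1989). The order of tests in our pair phase, and its analysis, adapt the round-robin method of Jayapaul, Munro, Raman, and Satti (2015) for sorting with equality comparisons. Our Lemma 5 is a variant of known lower bounds for that problem (Devanny, Goodrich, & Jetviroj, 2016).

## 3. Notation and Preliminaries

Capital letters denote variables (vertices) and bold capitals denote sets of them. The domain $\mathbf V$ has $n\ge2$ variables, and $\ell=\lceil\log_2n\rceil$. The true network $G$ has $m$ edges, maximum degree $\Delta$, and $c$ connected components.

For a graph $J$, we write $N_J(X)$ for the set of neighbors of $X$, and $N_J[X]=N_J(X)\cup\{X\}$. The subgraph induced by $\mathbf Q$ is $J[\mathbf Q]$, and $J-\mathbf Z$ is obtained by deleting the vertices of $\mathbf Z$. Components are regarded as vertex sets. A vertex *touches* a set if it has a neighbor in it. We write $H\subseteq G$ if $H$ has vertex set $\mathbf V$ and all its edges belong to $G$.

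A *test* $(X,Y\mid\mathbf Z)$, for distinct $X,Y\notin\mathbf Z$, returns either independence, $(X\perp Y\mid\mathbf Z)$, or dependence, $(X\not\perp Y\mid\mathbf Z)$. We keep the assumptions of Bromberg et al. (2009): tests are answered correctly, and the distribution is faithful to $G$. Thus

$$(X\perp Y\mid\mathbf Z)\iff X\text{ and }Y\text{ lie in different components of }G-\mathbf Z .$$

In particular, an independence persists when its conditioning set is enlarged (Strong Union). Every graph has a faithful distribution (Geiger & Pearl, 1993), so $G$ may be arbitrary. We also use the *weighted number of tests* of Bromberg et al., in which $(X,Y\mid\mathbf Z)$ has weight $2+|\mathbf Z|$.

### 3.1 Two-Pairs and Splits

An *anchor* of a set $\mathbf S$ in a graph $J$ is a vertex outside $\mathbf S$ that is adjacent to every member of $\mathbf S$. Every vertex is an anchor of $\varnothing$. A component of $J-\mathbf S$ is *anchored* if it contains an anchor of $\mathbf S$.

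Vertices $X$ and $Y$ form a *two-pair* of $J$ if they are anchors of some set $\mathbf S$ and lie in different components of $J-\mathbf S$. Necessarily $\mathbf S=N_J(X)\cap N_J(Y)$, and we call this set the *separator* of the two-pair.

A *split* of $G$ is a set $\mathbf S$ together with an unordered pair $\{\mathbf K,\mathbf K'\}$ of distinct anchored components of $G-\mathbf S$. We denote the number of splits by $\sigma$.

To define the weighted count, let $\mathbf K$ be an anchored component of $G-\mathbf S$. Delete from $G[\mathbf K]$ every edge that joins two anchors of $\mathbf S$, and call the resulting components the *pieces* of $\mathbf K$. Let $g_{\mathbf S}(\mathbf K)\ge1$ be the number of pieces that contain an anchor. We set

$$\mu=\sum_{\text{splits }(\mathbf S,\{\mathbf K,\mathbf K'\})}\varphi\big(g_{\mathbf S}(\mathbf K),g_{\mathbf S}(\mathbf K')\big),\qquad \varphi(u,v)=\min\{2u,\,2v,\,u+v-1\},$$

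and write $\mu_{\mathbf S}$ for the contribution of a given $\mathbf S$. Since $1\le\varphi(u,v)\le uv$, each term is at most the number of two-pairs formed by the anchors in its split. A two-pair determines its split, so $\sigma\le\mu\le\binom n2$.

**Example 1.** *In a tree, a set of two or more vertices has at most one anchor, while $\{W\}$ has $\deg(W)$ anchored components, each with one anchor. Hence $\sigma=\mu=\sum_W\binom{\deg(W)}2$. A cycle of length at least five has $\sigma=\mu=0$.*

## 4. Algorithms and Related Concepts

TPMN maintains a graph $H\subseteq G$ of known edges, initially empty. It repeatedly selects a separation that holds in $H$ and tests whether it also holds in $G$. A dependence shows that edges are missing, and some of them are then located by binary search. We first describe which separations to test, then the search, and finally the whole algorithm.

### 4.1 The Two-Pair Theorem

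Let $W\in N_H(X)$, and consider the components of $H-N_H[X]$ that $W$ touches in $H$. One of them is *heavy at* $(X,W)$ if it has more vertices than all the others together. At most one component is heavy at each $(X,W)$. The following theorem therefore needs at most two independences per edge of $H$.

**Theorem 1** (Two-pair theorem). *Let $H\subseteq G$. Suppose that whenever $\mathbf K$ is heavy at $(X,W)$, some $Y'\in\mathbf K$ satisfies $(X\perp Y'\mid N_H(X))$. Then the endpoints of every edge of $G$ missing from $H$ form a two-pair of $H$.*

*Proof.* Let $XY$ be a missing edge. Let $\mathbf K$ be the component of $H-N_H[X]$ containing $Y$, and $\mathbf L$ the component of $H-N_H[Y]$ containing $X$. By symmetry, assume $|\mathbf K|\ge|\mathbf L|$.

Every $Y'\in\mathbf K$ is joined to $X$ by a path in $G[\mathbf K\cup\{X\}]$, so $(X\not\perp Y'\mid N_H(X))$. Hence $\mathbf K$ is not heavy at $(X,W)$ for any $W$.

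Let $\mathbf S$ be the set of vertices outside $\mathbf K$ that touch $\mathbf K$ in $H$. Then $\mathbf S\subseteq N_H(X)$. Suppose that some $W\in\mathbf S$ is not adjacent to $Y$ in $H$. Let $\mathbf M$ be the union of the components of $H-N_H[X]$, other than $\mathbf K$, that $W$ touches. As $\mathbf K$ is not heavy, $|\mathbf M|\ge|\mathbf K|$. The set $\mathbf M\cup\{W,X\}$ is connected in $H$ and disjoint from $N_H[Y]$, so it lies in $\mathbf L$. This gives $|\mathbf L|\ge|\mathbf K|+2$, a contradiction.

Thus $X$ and $Y$ are both anchors of $\mathbf S$ in $H$. Moreover, $\mathbf K$ is a component of $H-\mathbf S$ that contains $Y$ but not $X$. $\square$

The transfer of an independence from $Y'$ to the rest of $\mathbf K$ is an instance of the I-triangle rule of Bromberg et al. (2009). The contribution of Theorem 1 is to identify a small set of tests from which such inferences reach every nonadjacent pair other than the two-pairs.

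### 4.2 The LINK Procedure

Procedure LINK (Algorithm 1) is called when $\mathbf Z$ separates $X$ from $Y$ in $H$ but not in $G$. We call the components of $H-\mathbf Z$ at the time of the call *blocks*. The procedure finds a sequence of blocks leading from $X$ to $Y$, and one new edge between each two consecutive blocks. It therefore spends no tests on rediscovering known edges.

For $X,Y\in\mathbf Q$, let $D(X,Y;\mathbf Q)$ be true if the test $(X,Y\mid\mathbf V-\mathbf Q)$ returns dependence, that is, if $X$ and $Y$ are connected in $G[\mathbf Q]$. This predicate is monotone in $\mathbf Q$, so each least index below is found by binary search.

**Algorithm 1** LINK and its subroutine JOIN.

```
LINK(X, Y, Z):
 1: Let A and B be the blocks of X and Y, and C_1, ..., C_k the other blocks.
 2: JOIN(A, B, [C_1, ..., C_k])

JOIN(A, B, [C_1, ..., C_k]):
 3: Order A as A_1, A_2, ... and B as B_1, B_2, ..., with every prefix connected in H.
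 4: j ← least j in {0, ..., k} such that D(A_1, B_1; A ∪ B ∪ C_1 ∪ ... ∪ C_j)
 5: if j > 0 then
 6:     JOIN(A, C_j, [C_1, ..., C_(j-1)])
 7:     JOIN(C_j, B, [C_1, ..., C_(j-1)])
 8: else
 9:     u ← least u such that D(A_1, B_1; {A_1, ..., A_u} ∪ B)
10:     v ← least v such that D(A_u, B_1; {A_u} ∪ {B_1, ..., B_v})
11:     Add the edge between A_u and B_v to H.
```

### 4.3 The TPMN Algorithm

TPMN (Algorithm 2) alternates between two phases. The *heavy phase* establishes the hypothesis of Theorem 1. It stores in $\mathbf I_X$ the variables found independent of $X$ given the known neighbors of $X$.

The *pair phase* takes a smallest unprocessed separator $\mathbf S$ of a two-pair, and adds edges until $H-\mathbf S$ has the same components as $G-\mathbf S$. During this phase a pair of vertices is *settled* if either of the following holds for the current $H$:

1. they lie in the same component of $H-\mathbf S$;
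2. a test in line 13 of the current phase has found independence between a vertex in the component of one and a vertex in the component of the other.

**Algorithm 2** $G=\mathrm{TPMN}(\mathbf V)$.

```
 1: H ← empty graph on V;  P ← ∅;  I_X ← ∅ for every X
 2: loop
 3:     /* Heavy phase. */
 4:     while some K is heavy at some (X, W) and K ∩ I_X = ∅ do
 5:         Choose Y in K.
 6:         if (X ⊥ Y | N_H(X)) then add Y to I_X else LINK(X, Y, N_H(X))
 7:     /* Pair phase. */
 8:     if the separator of every two-pair of H is in P then return H
 9:     S ← a smallest set that is the separator of a two-pair of H and is not in P
10:     R_1, ..., R_k ← one anchor of S in H from each anchored component of H − S
11:     for d = 1 to k − 1 do, for i = 1 to k − d do
12:         if the pair R_i, R_(i+d) is not settled then
13:             if not (R_i ⊥ R_(i+d) | S) then LINK(R_i, R_(i+d), S)
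14:     Add S to P.
```

Heavy components change as $H$ grows, so the same $(X,W)$ may be examined many times. However, each independence found at $(X,W)$ doubles the number of vertices cleared there, which can happen at most $\ell$ times. In the pair phase, taking smaller separators first ensures that no separator needs to be processed twice. These observations lead to our main result, proved in Appendix A.

**Theorem 2.** *TPMN returns $G$, runs in polynomial time, and performs at most*

$$6m\ell+\mu$$

*tests. Its weighted number of tests is at most $4mn\ell+(\Delta+2)(2m\ell+\mu)$.*

On dense networks the first bound can exceed $\binom n2$. Switching to the all-pairs method after $\binom n2$ tests keeps the total at most $n(n-1)$.

## 5. Cost and Optimality Results

We evaluate Theorem 2 in three ways: on particular topologies, against complete inference on the same network, and against the best possible worst case.

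### 5.1 The Effect of Topology

Let $b$ be the largest number of anchored components of $G-\mathbf S$ over nonempty sets $\mathbf S$. The anchors of a nonempty set have a common neighbor, so $b\le\Delta$. The following is proved in Appendix B.

**Theorem 3.** *For every network:*

*(a) $\mu=\sigma$ if $G$ is connected and triangle-free;*

*(b) $\mu\le(c-1)n+2bn\ell$;*

*(c) $\mu\le4n\sqrt\sigma$.*

**Corollary 1.** *TPMN performs $O((m+bn)\log n+nc)$ tests, and hence $O(n\Delta\log n+nc)$ tests. For bounded $\Delta$, its weighted number of tests is $O(n^2\log n)$.*

*Proof.* Combine Theorems 2 and 3(b) with $m\le n\Delta/2$, $b\le\Delta$, and $\mu\le\binom n2$. $\square$

**Example 2.** *Grids of fixed dimension and bounded-degree expanders are learned with $O(n\log n)$ tests. So are all 3-connected planar networks, whatever their degrees. These have $m\le3n$ and $b\le2$, because fewer than three vertices do not disconnect the network, and three anchors of a larger set would form a $K_{3,3}$.*

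### 5.2 Comparison with Complete Inference

Bromberg et al. (2009) compared GSIMN with a variant that follows the same order of tests but performs exhaustive inference. We use a stronger benchmark, which may also choose its tests with knowledge of $G$. A *certificate* for $G$ is a set of tests on whose outcomes no other graph on $\mathbf V$ agrees with $G$. Let $t(G)$ be the least size of a certificate. No sound inference system can derive the structure from fewer tests.

**Theorem 4.** *For every network, $\sigma\le t(G)\le\sigma+3m$. Moreover, a randomized algorithm that is correct with probability at least $2/3$ on every network performs at least $\sigma/3$ tests on $G$ in expectation.*

*Proof.* **(Upper bound)** Take the following tests:

- $(X,Y\mid\mathbf V-\{X,Y\})$ for each edge $XY$;
- $(X,Y\mid N_G(X))$ for one $Y\in\mathbf K$, whenever $\mathbf K$ is heavy at $(X,W)$ in $G$;
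- $(U,U'\mid\mathbf S)$ for one $U\in\mathbf K$ and one $U'\in\mathbf K'$, for each split $(\mathbf S,\{\mathbf K,\mathbf K'\})$.

There are at most $m+2m+\sigma$ of them. Suppose $G^*$ agrees with $G$ on all of them. The first group gives $G\subseteq G^*$. By the second group and Theorem 1, any extra edge of $G^*$ joins a two-pair of $G$. Such an edge would change the outcome of a test in the third group. Hence $G^*=G$.

**(Lower bound)** For each split $(\mathbf S,\{\mathbf K,\mathbf K'\})$ fix anchors $U\in\mathbf K$ and $U'\in\mathbf K'$. Say that a test *detects* the split if its outcome changes when the edge $UU'$ is added to $G$. A certificate must detect every split, so it suffices to show that a test detects at most one.

Suppose $(X,Y\mid\mathbf Z)$ detects the split. Then $X$ and $Y$ lie in distinct components of $G-\mathbf Z$, which we may name $\mathbf A\ni U$ and $\mathbf B\ni U'$. Each vertex of $\mathbf S$ touches both, so $\mathbf S\subseteq\mathbf Z$. It follows that $\mathbf A\subseteq\mathbf K$ and $\mathbf B\subseteq\mathbf K'$, and therefore that no vertex outside $\mathbf S$ touches both $\mathbf A$ and $\mathbf B$. The test thus determines $\mathbf S$, and with it $\{\mathbf K,\mathbf K'\}$.

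For the randomized claim, run the algorithm on $G$ and on $G+UU'$ with the same random bits. The runs coincide unless the run on $G$ detects the split. The probabilities that they output $G$ differ by at least $1/3$, so each split is detected with probability at least $1/3$. Summing over the splits completes the proof. $\square$

Theorems 2, 3, and 4 immediately give the following.

**Corollary 2.** *TPMN performs at most $t(G)+6m\ell$ tests if $G$ is connected and triangle-free, and at most $4n\sqrt{t(G)}+6m\ell$ tests in general.*

In particular, on any sequence of networks with $m\log n=o(n^2)$, TPMN uses $o(n^2)$ tests whenever some algorithm that is correct on all networks does.

### 5.3 Worst-Case Optimality

The next bounds, proved in Appendix C, apply even to algorithms designed for the class in question.

**Theorem 5.** *Suppose a randomized algorithm is correct with probability at least $2/3$ on each network of one of the classes below, and $n$ is sufficiently large. Then on some network of that class its expected cost is as stated.*

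*(a) For fixed $\varepsilon>0$, $3\le\Delta\le n^{1-\varepsilon}$, and $1\le c\le n$, networks with degree at most $\Delta$ and at most $c$ components require $\Omega(n\Delta\log n+nc)$ tests.*

*(b) For $3n\le s\le n^2$, connected networks with $m\le2n$ and $\sigma\le s$ require $\Omega(n\sqrt s)$ tests.*

*(c) For $n$ divisible by 4, connected networks of degree at most 4 require a weighted number of tests of $\Omega(n^2)$.*

Part (a) matches Corollary 1. The networks of part (b) have $t(G)\le3s$, so the square-root term of Corollary 2 is necessary, and its first bound fails without triangle-freeness. Part (c) shows that, for bounded degree, TPMN is within a factor $O(\log n)$ of optimal in the weighted measure. It also shows that large conditioning sets are unavoidable: an algorithm that always uses $O(n\log n)$ tests on this class must sometimes condition on $\Omega(n/\log n)$ variables.

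## 6. Conclusions and Future Research

We presented TPMN, which has the correctness guarantee of GSIMN and reduces the number of tests on connected bounded-degree networks from $\Theta(n^2)$ to the optimal $O(n\log n)$. We also showed that the splits of a network determine, to within $3m$, how many tests are needed even with complete inference.

Our results concern exact tests. Up to $4m\ell$ of the tests of TPMN may have large conditioning sets, and we make no claim about their reliability on finite samples. It remains open to close the logarithmic gap in the weighted number of tests, and to determine the optimal cost when conditioning sets have a prescribed maximum size.

## Appendix A. Correctness and Cost of TPMN

We analyze LINK, the heavy phase, and the pair phase in turn.

**Lemma 1.** *Suppose $H\subseteq G$, and $\mathbf Z$ separates $X$ from $Y$ in $H$ but not in $G$. Then $\mathrm{LINK}(X,Y,\mathbf Z)$ adds to $H$ some number $r\ge1$ of new edges, all belonging to $G$, using at most $(4r-1)\ell$ tests. Afterwards $X$ and $Y$ are connected in $H-\mathbf Z$.*

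*Proof.* For a call of JOIN, write $\mathbf Q_j=\mathbf A\cup\mathbf B\cup\mathbf C_1\cup\dots\cup\mathbf C_j$. We prove the following by induction on $k$. If $\mathbf A$ and $\mathbf B$ are connected in $G[\mathbf Q_k]$, then there is a sequence of distinct blocks $\mathbf A=\mathbf D_0,\dots,\mathbf D_r=\mathbf B$, with inner members from the list, such that JOIN adds exactly one edge of $G$ between each two consecutive blocks and no other edge. Moreover, the recursion consists of $2r-1$ calls, of which $r$ have $j=0$.

- **Case $j=0$** (which includes $k=0$). Two disjoint connected sets have a connected union exactly when an edge joins them. So $A_u$ is the first vertex of $\mathbf A$ that touches $\mathbf B$ in $G$, and $B_v$ is its first neighbor in $\mathbf B$. The claim holds with $r=1$.

- **Case $j>0$.** Take a path from $\mathbf A$ to $\mathbf B$ in $G[\mathbf Q_j]$ with no inner vertex in $\mathbf A\cup\mathbf B$. By minimality of $j$ it meets $\mathbf C_j$. Its segments up to the first and from the last visit to $\mathbf C_j$ show that both recursive calls satisfy the hypothesis. If their two sequences shared a block other than $\mathbf C_j$, that block would be among $\mathbf C_1,\dots,\mathbf C_{j-1}$. Following the first sequence up to it and the second from it would then connect $\mathbf A$ to $\mathbf B$ in $G[\mathbf Q_{j-1}]$, which is impossible. So the sequences can be concatenated. If they have $r_1$ and $r_2$ steps, the number of calls is $(2r_1-1)+(2r_2-1)+1=2(r_1+r_2)-1$.

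The edges are new because $H$ had no edges between distinct blocks. Each binary search ranges over at most $n$ indices, the last of which satisfies the predicate, so it takes at most $\ell$ tests. There are $(2r-1)+2r$ searches. $\square$

Both calls to LINK in Algorithm 2 satisfy the hypothesis of Lemma 1. In line 6, $X$ is isolated in $H-N_H(X)$, and in line 13 the pair is not settled. Hence $H\subseteq G$ throughout.

**Lemma 2.** *The hypothesis of Theorem 1 holds at the end of each heavy phase. Over the whole run, at most $2m\ell$ tests in line 6 return independence.*

*Proof.* A variable $Y\in\mathbf I_X$ is not adjacent to $X$ in $G$, so it never enters $N_H(X)$. By Strong Union, $(X\perp Y\mid N_H(X))$ remains true as $H$ grows. This proves the first statement.

Call a component of $H-N_H[X]$ *cleared* if it meets $\mathbf I_X$. A cleared component contains no neighbor of $X$ in $G$, since such a neighbor would contradict the independence just stated. None of its vertices ever enters $N_H[X]$, so at all later times it is contained in a cleared component.

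For $W\in N_H(X)$, let $a(X,W)$ be the total size of the cleared components that $W$ touches in $H$. By the preceding paragraph, $a(X,W)$ never decreases. When line 4 selects $\mathbf K$ at $(X,W)$, this component is heavy and not cleared, so $|\mathbf K|>a(X,W)$. An independence then clears $\mathbf K$ and raises the value from $a$ to at least $2a+1$. After $i$ such outcomes we have $2^i-1\le n-1$, so $i\le\ell$. There are at most $2m$ ordered pairs $(X,W)$. $\square$

Call a set $\mathbf S$ *closed* if $H-\mathbf S$ and $G-\mathbf S$ have the same components. A closed set stays closed as $H$ grows within $G$.

**Observation 1.** *Once the loop of line 11 has passed a pair, that pair is settled for the rest of the phase. A settled pair that lies in one component of $G-\mathbf S$ also lies in one component of $H-\mathbf S$.*

The first statement follows from Lemma 1 and the fact that components of $H-\mathbf S$ can only merge. The second holds because no independence given $\mathbf S$ can be found within a component of $G-\mathbf S$.

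**Lemma 3.** *Suppose that every member of $P$ is closed when line 9 selects $\mathbf S$. Then $\mathbf S$ is closed at line 14, and at most $\mu_{\mathbf S}$ tests in line 13 of this phase return independence.*

*Proof.* Let $H_0$ be the graph $H$ at line 9. We first show:

$$\text{an edge of }G-\mathbf S\text{ between different components of }H_0-\mathbf S\text{ joins two anchors of }\mathbf S\text{ in }H_0.\tag{1}$$

Let $XY$ be such an edge. By Lemma 2 and Theorem 1, $X$ and $Y$ form a two-pair of $H_0$. Its separator $\mathbf S'=N_{H_0}(X)\cap N_{H_0}(Y)$ is contained in $\mathbf S$, because $\mathbf S$ separates $X$ from $Y$ in $H_0$. The edge $XY$ shows that $\mathbf S'$ is not closed, so $\mathbf S'\notin P$. The choice of $\mathbf S$ as smallest now gives $\mathbf S'=\mathbf S$, which proves (1).

**($\mathbf S$ becomes closed.)** By (1), any two components of $H_0-\mathbf S$ joined by an edge of $G$ both have representatives among $R_1,\dots,R_k$. By Observation 1, these representatives are connected in $H-\mathbf S$ at line 14. Every edge of $G-\mathbf S$ then lies within a component of $H-\mathbf S$, so $\mathbf S$ is closed.

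**(Number of representatives.)** The $R_i$ are anchors of $\mathbf S$ in $G$ as well as in $H_0$. Let $\mathbf K$ be an anchored component of $G-\mathbf S$. The edges retained in forming its pieces do not join two anchors. By (1), each piece therefore lies within one component of $H_0-\mathbf S$ and contains at most one representative. So $\mathbf K$ contains at most $g_{\mathbf S}(\mathbf K)$ representatives.

**(Number of independences.)** Each independence is found between the two components of some split $(\mathbf S,\{\mathbf K,\mathbf K'\})$. Suppose $R_i\in\mathbf K$ and $R_j\in\mathbf K'$ are tested, where $i<j$. We claim that no $R_p$ with $i<p<j$ lies in $\mathbf K\cup\mathbf K'$.

Indeed, the loop has already passed the pairs $R_i,R_p$ and $R_p,R_j$. If $R_p\in\mathbf K$, then by Observation 1 it shares a component of $H-\mathbf S$ with $R_i$, and the pair $R_p,R_j$ is settled by an independence. That independence also settles $R_i,R_j$, so they would not be tested. The case $R_p\in\mathbf K'$ is symmetric.

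Now list by index the $u$ representatives in $\mathbf K$ and the $v$ representatives in $\mathbf K'$. Every pair tested between the two components is consecutive in this list. There are $u+v-1$ consecutive pairs, and each representative belongs to at most two. The number of these tests is thus at most $\varphi(u,v)\le\varphi(g_{\mathbf S}(\mathbf K),g_{\mathbf S}(\mathbf K'))$. Summing over the splits gives at most $\mu_{\mathbf S}$. $\square$

*Proof of Theorem 2.* By Lemma 3 and induction, every member of $P$ is closed. No set is selected twice in line 9. The tests fall into three groups.

- The tests inside LINK, together with the dependences that trigger it. A call that adds $r$ edges accounts for at most $(4r-1)\ell+1\le4r\ell$ tests, for a total of at most $4m\ell$.
- The independences in line 6, of which there are at most $2m\ell$ by Lemma 2.
- The independences in line 13, of which there are at most $\mu$ by Lemma 3.

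This proves the bound $6m\ell+\mu$. Tests in the first group have weight at most $n$. The others condition on neighbors of a single variable, so they have weight at most $\Delta+2$. This proves the weighted bound.

Each iteration of line 4 performs a test. So does each pair phase that does not return, since its first pair is not settled. All other steps take polynomial time, and $\mu\le\binom n2$, so the algorithm terminates in polynomial time.

Finally, suppose an edge of $G$ were missing from the returned graph. By Lemma 2 and Theorem 1 it would join a two-pair of $H$, whose separator would not be closed. But line 8 has found that this separator is in $P$, a contradiction. Hence $H=G$. $\square$

## Appendix B. Bounds on $\mu$

Consider a set $\mathbf S$ for which $G-\mathbf S$ has $c_{\mathbf S}\ge2$ anchored components, and let $q_{\mathbf S}$ be their total size. Call one largest anchored component *major* and the others *minor*. Let $p_{\mathbf S}$ be the number of anchors in minor components.

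Every split includes a minor component, and contributes at most twice the number of anchors in it. Each component belongs to $c_{\mathbf S}-1$ splits with the set $\mathbf S$. Hence

$$\mu_{\mathbf S}\le2(c_{\mathbf S}-1)\,p_{\mathbf S}.\tag{2}$$

Let $\mathcal C(X)$ be the collection of such sets $\mathbf S$ for which $X$ is an anchor in a minor component.

**Lemma 4.** *For distinct $\mathbf S,\mathbf S'\in\mathcal C(X)$, one of $q_{\mathbf S}$ and $q_{\mathbf S'}$ is at most half of the other.*

*Proof.* Let $\mathbf K$ and $\mathbf K'$ be the components containing $X$ in $G-\mathbf S$ and $G-\mathbf S'$ respectively. By symmetry, assume there is a vertex $W\in\mathbf S'-\mathbf S$. It is adjacent to $X$, so $W\in\mathbf K$.

Let $\mathbf L\ne\mathbf K'$ be an anchored component of $G-\mathbf S'$. It contains no neighbor of $X$, so it avoids $\mathbf S$. It also contains a neighbor of $W$. Hence $\mathbf L\subseteq\mathbf K-\{X\}$. Taking $\mathbf L$ to be the major component gives $|\mathbf K|>|\mathbf K'|$.

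If $\mathbf S-\mathbf S'$ were nonempty, the same argument would give $|\mathbf K'|>|\mathbf K|$. So $\mathbf S\subset\mathbf S'$, and therefore $\mathbf K'\subseteq\mathbf K$. All anchored components of $G-\mathbf S'$ thus lie in $\mathbf K$. Since $\mathbf K$ is minor, $q_{\mathbf S'}\le|\mathbf K|\le q_{\mathbf S}/2$. $\square$

*Proof of Theorem 3.* (a) In a connected network every split has $\mathbf S\ne\varnothing$. Two adjacent anchors would then form a triangle with a member of $\mathbf S$. So each anchored component is a single piece, and $\varphi(1,1)=1$.

(b) Since $2\le q_{\mathbf S}\le n$, Lemma 4 gives $|\mathcal C(X)|\le\ell$. Hence $\sum_{\mathbf S}p_{\mathbf S}=\sum_X|\mathcal C(X)|\le n\ell$, and by (2) the nonempty sets contribute at most $2bn\ell$. The empty set contributes at most the sum of $|\mathbf K|+|\mathbf K'|$ over pairs of components of $G$, which is $(c-1)n$.

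(c) By Lemma 4 and a geometric sum,

$$\sum_{\mathbf S}p_{\mathbf S}^2\le\sum_{\mathbf S}p_{\mathbf S}q_{\mathbf S}=\sum_X\sum_{\mathbf S\in\mathcal C(X)}q_{\mathbf S}\le2n^2 .$$

Also $\sum_{\mathbf S}(c_{\mathbf S}-1)^2\le2\sum_{\mathbf S}\binom{c_{\mathbf S}}2=2\sigma$. By (2) and the Cauchy–Schwarz inequality, $\mu\le2\sqrt{2\sigma}\sqrt{2n^2}=4n\sqrt\sigma$. $\square$

## Appendix C. Worst-Case Lower Bounds

We reduce from the following game. There are $h$ *core* vertices, partitioned into known classes of size at most $k$, and $h$ *leaves*. A hidden bijection $\pi$ maps the leaves to the core vertices. We extend it by setting $\pi(W)=W$ on the core. A *probe* names two distinct vertices. Its answer states whether their images lie in the same class, and if so reveals both images.

**Lemma 5.** *Let $h\ge100$ and $\delta=10^{-4}$. An algorithm that finds every $\pi$ with probability at least $2/3$ uses more than $\delta h^2/(3k)$ probes in expectation for some $\pi$.*

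*Proof.* Suppose not, and stop the algorithm after $T=\lfloor\delta h^2/k\rfloor$ probes. By Markov's inequality it still succeeds with probability at least $1/3$. For some choice of its random bits, it is then a deterministic algorithm with at least $h!/3$ distinct outputs. We show that it has fewer runs than this.

Call a probe a *hit* if it reveals the image of a leaf for the first time. A hit is *single* or *double* according to the number of such leaves. The answer to a probe that is not a hit follows from the earlier answers: either both images are known, or the answer is negative. Given the earlier answers, the type of a hit is determined. A single hit has at most $k$ possible answers, and a double hit at most $hk$.

Consider the runs with $y_1$ single and $y_2$ double hits, and let $y=y_1+y_2$. Such a run is determined by the positions of its hits and their answers. Using $h^y/y!\le e^h$, the number of these runs is at most

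$$\binom Ty k^{y_1}(hk)^{y_2}\le\frac{(\delta h^2)^y\,h^{y_2}}{y!}\le e^h\,\delta^y\,h^{y+y_2}.$$

We have $y+y_2=y_1+2y_2\le\min\{2y,h\}$. If $y\ge h/2$, then $\delta^yh^{y+y_2}\le\delta^{h/2}h^h$. If $y\le h/2$, then $\delta^yh^{y+y_2}\le(\delta h^2)^y\le\delta^{h/2}h^h$, because $\delta h^2\ge1$. Summing over $y_1$ and $y_2$, and using $h!\ge(h/e)^h$, the number of runs is at most

$$(h+1)^2\left(\frac{eh}{100}\right)^h\le(h+1)^2\left(\frac{e^2}{100}\right)^h h!<\frac{h!}3 .\qquad\square$$

*Proof of Theorem 5.* **(Part (a), first term)** Fix a path through all $n$ vertices, and let $r=\lfloor(n-1)/2\rfloor$ and $d=\Delta-2$. No edge of the path joins one of its first $r$ vertices to one of its last $r$. Add the union of $d$ perfect matchings between these two sets. The result is connected and has degree at most $\Delta$.

Each union arises from at most $d^{dr}$ sequences of matchings, since each matching assigns to each of $r$ vertices one of at most $d$ neighbors. The number $F$ of these networks therefore satisfies

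$$F\ge\frac{(r!)^d}{d^{dr}}\ge\left(\frac r{ed}\right)^{dr}.$$

A deterministic algorithm that performs at most $T$ tests has at most $2^T$ outputs. Truncating and fixing the random bits as in Lemma 5 shows that the expected number of tests is at least $\frac13\log_2(F/3)=\Omega(n\Delta\log n)$ on some network.

**(Part (a), second term)** Let $h=\lfloor n/2\rfloor$ and $c'=\min\{c,h\}$. Arrange the core in $c'$ fixed disjoint paths, each with at most $k=\lceil h/c'\rceil$ vertices, and take these as the classes. Join each leaf $X$ to $\pi(X)$. If $n$ is odd, attach the remaining vertex to a fixed end of a path, and use that end in its place in probes. This gives a forest with $c'$ components and degree at most 3.

Each test $(X,Y\mid\mathbf Z)$ can be answered with at most one probe, on $X$ and $Y$. A negative answer implies independence. A positive answer reveals the unique path between $X$ and $Y$, and hence the outcome. Learning the forest determines $\pi$, so Lemma 5 gives $\Omega(h^2/k)=\Omega(nc)$ tests. The larger of the two terms is at least half of their sum, which proves (a).

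**(Part (b))** Take the forests just constructed on $n-1$ vertices, with $c=\lfloor\sqrt s\rfloor$. As in Example 1, each core vertex gives at most three splits, and the empty set gives $\binom{c'}2$. Hence $\sigma\le3n/2+s/2\le s$.

Add a vertex $W$ adjacent to all others. The resulting network is connected and has at most $2n$ edges. Its splits are those of the forest with $W$ added to $\mathbf S$, so $\sigma$ is unchanged. A test with $W\notin\mathbf Z$ always returns dependence, and a test with $W\in\mathbf Z$ is a test on the forest. Thus $\Omega(nc)=\Omega(n\sqrt s)$ tests are required.

**(Part (c))** We use the following result of Bollobás (1988). There is a constant $\gamma>0$ such that, for every sufficiently large even $h$, some 3-regular graph $J$ on $h$ vertices has at least $\gamma|\mathbf A|$ edges leaving every set $\mathbf A$ of at most $h/2$ vertices.

Let $h=n/2$, place $J$ on the core, and join each leaf $X$ to $\pi(X)$. This network is connected and has degree at most 4. Take singleton classes, so that $k=1$.

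Given a test $(X,Y\mid\mathbf Z)$, let $\mathbf Z_0$ be the set of core vertices in $\mathbf Z$. Let $\mathbf M$ be a largest component of $J-\mathbf Z_0$, or the empty set if there is none. Every other component has at most $h/2$ vertices, and all edges of $J$ leaving it end in $\mathbf Z_0$. These components therefore have total size at most $3|\mathbf Z_0|/\gamma$. So at most $(1+3/\gamma)|\mathbf Z|$ core vertices lie outside $\mathbf M$.

Probe each leaf among $X$ and $Y$ against all core vertices outside $\mathbf M$. For each of $\pi(X)$ and $\pi(Y)$, we then know either its value or that it lies in $\mathbf M$. This determines the outcome, which is dependence exactly when both images lie in one component of $J-\mathbf Z_0$. A test of weight $w$ is thus simulated by at most $2(1+3/\gamma)w$ probes. By Lemma 5, the expected total weight is $\Omega(h^2)=\Omega(n^2)$ for some $\pi$. $\square$
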